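# Solving Reversible Markov Decision Processes in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discounted Markov Decision Process (MDP) is reversible if its stationary policies induce reversible Markov chains. Reversibility is known to speed up the evaluation of a fixed policy, but those guarantees do not extend to finding an optimal policy. In this paper, we show that every reversible MDP can be solved to high accuracy in time nearly linear in the number of nonzero transition probabilities. The effective horizon, the accuracy and the smallest transition probability enter only through logarithms. The starting point is the idea behind Successive Over-Relaxation (SOR): relaxing the Bellman equation changes the self-loops and preserves the solution. We choose relaxation factors that turn the equation on each biconnected block of the transition graph into a convex Laplacian problem. We then prove that any MDP, reversible or not, can be solved with polylogarithmically many solves on each block. This reduction replaces parts of the MDP by self-loops, and it joins the remaining blocks by a shooting method that is stable because the Bellman operator is convex.

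## I. Introduction

Planning in a discounted MDP amounts to computing the fixed point of the Bellman operator. Consider an MDP with $M$ states, action set $A$, $N$ nonzero transition probabilities and discount factor $\alpha$, and put $H=1/(1-\alpha)$. Value iteration takes time $\tilde O(NH)$, where $\tilde O$ hides logarithmic factors. The SOR scheme of Reetz [1], which Kamanchi, Diddigi and Bhatnagar [2] carried over to Q-learning, improves the contraction factor when every action has a self-loop. It works because self-loop probability can be removed without changing the optimal value function. We use the same freedom to make the Bellman equation symmetric.

Our subject is the class of reversible MDPs [3], [4]. It contains controlled birth–death queues, communicating MDPs on trees, and speed control of random walks on arbitrary weighted graphs. Goyal and Grand-Clément [5] proved that momentum evaluates a reversible policy at the asymptotic rate $1-\Theta(H^{-1/2})$, and noted that their guarantees do not extend to computing an optimal policy. Related spectral analyses appear in [6], [7]. A reversible policy can also be evaluated with a fast Laplacian solver [8]. This leaves open whether reversibility makes *control* comparably cheap. The difficulty is that different policies are reversible with respect to different measures, which can differ by exponential factors.

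We now recall the known bounds for control. Truncated variance-reduced value iteration [9] takes time $\tilde O(N+M|A|H^2)$, which is nearly linear only for short horizons. Interior point methods take time $\tilde O(N\sqrt M+M^{2.5})$ [10] or $\tilde O(M^2|A|+M^{2.5})$ [11]. They run in nearly linear time on linear programs of small treewidth [12], which covers birth–death queues but not general graphs. The closest work is that of Chen, Peng and Wang [13], who minimize a Laplacian quadratic under lower bounds in nearly linear time. We use their algorithm as a subroutine. Unlike their problem, a reversible MDP need not be governed by a single Laplacian, because actions can change the drift at cut vertices.

Our contributions are the following.

- We reduce any MDP to polylogarithmically many problems on each block of its transition graph. The reduction is deterministic and has nearly linear overhead (Theorem 2).
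- We show that action-dependent relaxation turns each block of a reversible MDP into a convex Laplacian problem, and we solve it in the max-norm even when the stationary measure varies exponentially.
- We conclude that every reversible MDP can be solved in time $\tilde O(N)$, with polylogarithmic dependence on $H$ (Theorem 3). No assumption is made on mixing times, stationary distributions or treewidth.

Section II gives the background and Section III the algorithm. Section IV contains the proofs. Section V discusses examples, and Section VI concludes.

## II. Background and Preliminaries

Let $(S,A,p,r,\alpha)$ be an MDP. We assume $\alpha\ge1/2$, since otherwise value iteration already takes nearly linear time. Rewards are scaled to lie in $[0,1-\alpha]$. Write
$$Q_V(i,a)=r(i,a)+\alpha\sum_jp(j|i,a)V(j),\qquad (TV)(i)=\max_aQ_V(i,a).$$
The optimal value function $V^*\in[0,1]^S$ is the fixed point of $T$. Norms, accuracies and Lipschitz constants refer to the max-norm. If $\|V-V^*\|\le\varepsilon$, a greedy policy for $V$ is $2H\varepsilon$-optimal, so it suffices to approximate $V^*$.

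Time is the number of arithmetic operations. Let $p_{\min}$ be the smallest positive transition probability. For accuracy $\varepsilon$ and failure probability $\delta$ in $(0,1)$, put
$$\Lambda=\log\frac{2NH}{\varepsilon\,\delta\,p_{\min}}.$$

**Relaxation.** For positive factors $w(i,a)$, define
$$(T_wV)(i)=\max_a\big\{w(i,a)Q_V(i,a)+(1-w(i,a))V(i)\big\}.\tag{1}$$
Then $(T_wV)(i)-V(i)=\max_aw(i,a)(Q_V(i,a)-V(i))$, so $T_w$ and $T$ have the same fixed points. In [1], [2], $w$ is a constant small enough for $T_w$ to be a contraction. We never iterate $T_w$, so any positive factors are allowed. Transformations of this kind are classical [14].

**Reversibility.** A stochastic matrix $P$ is reversible if $\mu_iP(i,j)=\mu_jP(j,i)$ for some positive vector $\mu$ and all $i,j$. We call the MDP *reversible* if the transition matrix $P_\pi$ is reversible for every $\pi\in\Pi$. Here $\Pi$ may be either the class of deterministic stationary policies or the class of stationary policies that give every action positive probability. The vector $\mu$ may depend on $\pi$.

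**Blocks.** The transition graph joins $i\ne j$ if some action leads from one of them to the other. We may assume it is connected. Its *blocks* are its maximal connected subgraphs without a cut vertex; in particular, a bridge is a block. They form a tree and can be found in linear time [15].

Choose a root state. The *top* of a block is its state nearest the root, and its other states are its *own* states. Add a root block whose only own state is the root. Each state is then an own state of exactly one block. Let $N_B$ count the nonzero probabilities $p(j|i,a)$ with $i$ an own state of $B$, so that $\sum_BN_B=N$.

The children of $B$ are the blocks whose top is an own state of $B$. As in [16], link each block to one child with the most descendants. These links partition the blocks into *paths*. For a path $\mathcal P$, let $U_{\mathcal P}$ consist of the own states of its blocks, and call the top of its first block its *anchor*.

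The root path has no anchor and has *level* $0$. Every other path has level one more than the path that owns its anchor. States inherit the level of their path. An unlinked child has at most half as many descendants as its parent, so the largest level $D$ is at most $\log_2M$.

**Systems.** Our subproblems have substochastic rows and state-dependent action sets. Put
$$\lambda(i,a)=1-\alpha\sum_jp(j|i,a)\ \ge\ 1-\alpha.$$
A *system* is such a problem in which $-2\le r(i,a)\le\lambda(i,a)$ and every state has a *null action*, with zero reward and zero row. Its Bellman operator preserves the unit cube, so its fixed point, or *solution*, lies there. We clip approximate solutions of systems to this cube. The *size* of a system is its number of actions and nonzero probabilities. Adding null actions makes the MDP a system with solution $V^*$.

To *fix* a state $j$ at $x_j$ is to delete it and add $\alpha p(j|i,a)x_j$ to each reward. Fixing states at values in $[0,1]$ gives a system. So does fixing them at values in $[0,4]$ and then dividing all rewards by $4$. The resulting fixed point is convex, nondecreasing and 1-Lipschitz in $x$, because value iteration preserves these properties.

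A *block system* for $B$ is a system obtained by restricting the MDP to some states of $B$, replacing each action by one or more copies with new rewards and new self-loop probabilities, and adding null actions. The probabilities of moving between distinct retained states are unchanged.

## III. Proposed Algorithm

The algorithm works in rounds. A round starts from $V\in[0,1]^S$ with $\|V-V^*\|\le\Delta\le1$ and halves this bound. Put
$$K=8(2D+1),\qquad h=4\Delta/K.$$
The round builds systems $\Sigma_D,\dots,\Sigma_0$, where $\Sigma_d$ contains the states of level at most $d$. In $\Sigma_d$, a path of level $d$ meets the remaining states only at its anchor. Once the anchor is fixed, Lemma 3 solves the path.

The system $\Sigma_d$ is obtained from $\Sigma_{d+1}$ by *folding* each anchor $i$ of level $d$. Let $X_i$ be the union of the sets $U_{\mathcal P}$ anchored at $i$, and let $Y^v$ be the solution on $X_i$ when $i$ is fixed at $v$. For each original action $a$, define
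$$\psi_a(v)=\sum_{j\in X_i}p(j|i,a)Y^v(j),\qquad \bar p_a=\sum_{j\in X_i}p(j|i,a).$$
Divide $J_i=[V(i)-2\Delta,V(i)+2\Delta]\cap[0,1]$ into $K$ equal parts with endpoints $v_0<\dots<v_K$. Their spacing lies in $[h/4,h]$. By solving the paths anchored at $i$, compute numbers $y_{a,k}$ within $h^2/(34H)$ of $\psi_a(v_k)$. For $1\le k\le K$, let $s_{a,k}$ be $(y_{a,k}-y_{a,k-1})/(v_k-v_{k-1})$ clipped to $[0,\bar p_a]$, and put
$$\ell_{a,k}(v)=y_{a,k}+s_{a,k}(v-v_k)-\frac h{2H}.$$
Now delete $X_i$ and replace $a$ by $K$ copies. Copy $k$ has reward $r(i,a)+\alpha\ell_{a,k}(0)$ and self-loop probability $p(i|i,a)+s_{a,k}$. Thus an excursion into $X_i$ becomes a self-loop, which relaxation will later absorb.

> **Algorithm 1: Block decomposition with self-loop folding**
>
> **Input:** an MDP and an accuracy $\varepsilon$.
> **Output:** $V$ with $\|V-V^*\|\le\varepsilon$.
>
> 1. Set $V=0$ and $\Delta=1$. Let $\Sigma_D$ be the MDP with null actions.
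> 2. Set $h=4\Delta/K$. For $d=D-1,\dots,0$, obtain $\Sigma_d$ from $\Sigma_{d+1}$ by folding every anchor of level $d$.
> 3. For $d=0,\dots,D$ and each path $\mathcal P$ of level $d$, solve $\Sigma_d$ on $U_{\mathcal P}$ to accuracy $h$, with the anchor (if any) fixed at its value in $V'$. Store the result in $V'$.
> 4. Set $V=V'$ and halve $\Delta$. If $\Delta>\varepsilon$, go to step 2. Otherwise return $V$.

Folding is related to the elimination of degree-one vertices in [13], and refining a grid around the current estimate is familiar from [17]. Those analyses use a convex objective. Ours uses the order properties of the Bellman operator.

## IV. Convergence Analysis

Lemmas 1–4 hold for every MDP. We begin with a standard comparison principle.

**Lemma 1.** *Let $I\subseteq J$, and let $F_j$, $j\in I$, be nondecreasing $\alpha$-Lipschitz functions on a box in $\mathbb R^J$. Let $\xi,\xi'\ge0$. If $x_j\le F_j(x)+\xi$ and $y_j\ge F_j(y)-\xi'$ for all $j\in I$, then*
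$$\max_{j\in I}(x_j-y_j)\le\alpha\max_{j\notin I}(x_j-y_j)_++H(\xi+\xi'),$$
*where an empty maximum is zero.*

*Proof.* Let $u$ and $u'$ be the maxima of $(x_j-y_j)_+$ on and off $I$. We have $F_j(x)-F_j(y)\le F_j(x\vee y)-F_j(y)\le\alpha\max(u,u')$. Hence $u\le\alpha\max(u,u')+\xi+\xi'$. If $u\ge u'$, this gives $u\le H(\xi+\xi')$. Otherwise it gives $u\le\alpha u'+\xi+\xi'$. ∎

We also use bisection with inexact values. Suppose $f$ is 1-Lipschitz on $[a,b]\subseteq[0,2]$ and can be evaluated within $\zeta$, with $f(a)\le\zeta$ and $f(b)\ge-\zeta$. Bisecting on the computed sign preserves these two inequalities. After $O(\log(2/\zeta))$ steps it gives a point with $|f|\le2\zeta$.

The next lemma solves a boundary value problem by shooting from one end. Shooting from a fixed starting index can be exponentially unstable. We search for the starting index as well, and convexity then bounds the sensitivity. Below, $G_j(e)$ means $G_j(e_{j-1},e_j,e_{j+1})$, and $|e_j-G_j(e)|$ is the *residual* at $j$.

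**Lemma 2.** *Let $G_1,\dots,G_n$ be convex, nondecreasing and $\alpha$-Lipschitz on $[0,2]^3$, with $G_j(0)=0$. Let $t\in[0,2]$, $\eta\in(0,1)$ and $\zeta=\eta^2/(10H^2)$. With $O(\log^2(2nH/\eta))$ evaluations of each $G_j$ to accuracy $\zeta$, one can find $e\in[0,t]^{n+2}$ with $e_0=0$, $e_{n+1}=t$ and all residuals at most $2\eta$.*

*Proof.* Note that $0\le G_j(e)\le\alpha\max(e_{j-1},e_j,e_{j+1})$. If $t\le\eta$, take $e_1=\dots=e_n=0$. Now assume $t>\eta$.

For $0\le q\le n$ and $s\in[\eta,t]$, a *$(q,s)$-shot* is a nondecreasing vector $e\in[\eta,t]^{n+2}$ with $e_0=\dots=e_q=\eta$ and $e_{q+1}=s$ such that, for $q<j\le n$,

- (a) $e_j\ge G_j(e)-2\zeta$;
- (b) $e_j\le G_j(e)+2\zeta$, unless $e_{j+1}=t$.

A shot can be computed from left to right. Given $e_{j-1}\le e_j$, consider $f(b)=G_j(e_{j-1},e_j,b)-e_j$ on $[e_j,t]$. We have $f(e_j)\le0$. If the computed value of $f(t)$ is nonpositive, take $e_{j+1}=t$. Otherwise bisection gives $e_{j+1}$ with $|f(e_{j+1})|\le2\zeta$.

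Call a shot *long* if $e_{n+1}=t$, and *short* otherwise. A short shot has no entry equal to $t$, so its residuals for $j>q$ are at most $2\zeta$.

We first find an index $q$ with a short $(q,\eta)$-shot and a long $(q,\bar s)$-shot. If the computed $(0,\eta)$-shot is short, take $q=0$ and the long shot $(\eta,t,\dots,t)$. Otherwise, since the $(n,\eta)$-shot is short, binary search gives $q\ge1$ with a long $(q-1,\eta)$-shot and a short $(q,\eta)$-shot. The former is also a $(q,\bar s)$-shot for some $\bar s$, and its condition (a) at $j=q$ gives
$$G_q(\eta,\eta,\bar s)\le\eta+2\zeta.\tag{2}$$

Next, bisect on $[\eta,\bar s]$ to obtain a short $(q,s)$-shot $e$ and a long $(q,s')$-shot $e'$ with $0\le s'-s\le\zeta$. Both searches just keep one shot of each kind, so they do not require the outcomes to be monotone.

We claim that $t-e_{n+1}\le\eta$. If $q=n$, then $t-e_{n+1}=s'-s\le\zeta$. Otherwise put $\theta=e_{n+1}/t$. By convexity, $G_j(0)=0$ and (a),
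$$G_j(\theta e')\le\theta G_j(e')\le\theta e'_j+2\zeta\qquad(q<j\le n).$$
The vectors $e$ and $\theta e'$ agree at $n+1$ and differ by $(1-\theta)\eta$ at indices up to $q$. Lemma 1 with $I=\{q+1,\dots,n\}$ therefore gives
$$(1-\theta)\eta-\zeta\ \le\ s-\theta s'\ \le\ \alpha(1-\theta)\eta+4H\zeta.$$
Hence $1-\theta\le5H^2\zeta/\eta=\eta/2$. The claim follows because $t\le2$.

For $1\le j\le q$ we have $e_j=\eta$ and $0\le G_j(e)\le\eta+2\zeta$, using (2) at $j=q$. So all residuals of $e$ are at most $\eta$. Resetting $e_0=0$ and $e_{n+1}=t$ adds at most $\eta$ to each. We computed $O(\log(2nH/\eta))$ shots, each with $O(\log(2H/\eta))$ evaluations of every $G_j$. ∎

**Lemma 3.** *Suppose $\Sigma_d$ is a system. Let $\mathcal P$ be a path of level $d$, with its anchor (if any) fixed in $[0,1]$, and let $\varepsilon'\in(0,1)$. The solution on $U_{\mathcal P}$ can be computed to accuracy $\varepsilon'$ by solving $O(\log^4(2MH/\varepsilon'))$ block systems for each block $B$ of $\mathcal P$. Each has size $O(KN_B)$, is solved to accuracy $(\varepsilon'/(2MH))^{O(1)}$, and incurs $O(KN_B)$ further operations.*

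*Proof.* Let the blocks be $B_0,\dots,B_k$. If $k=0$, one solve suffices. Otherwise let $u_j$ be the top of $B_j$ for $1\le j\le k$, fix $u_j$ at $x_j\ge0$, and put $x_0=x_{k+1}=0$. The remaining own states of $B_j$ form a separate problem that depends only on $x_j$ and $x_{j+1}$.

Let $V^x$ consist of the fixed points of these problems and the fixed values, and define $F_j(x)=(TV^x)(u_j)$, where $T$ is the operator on $U_{\mathcal P}$. This function depends only on $(x_{j-1},x_j,x_{j+1})$. It is nonnegative, convex, nondecreasing and $\alpha$-Lipschitz, and $F_j(1,1,1)\le1$. Evaluating it on $[0,4]^3$ takes two block solves and one Bellman update. The true values at $u_1,\dots,u_k$ solve $x_j=F_j(x)$.

We need the following bound:
$$\text{if }x\ge0\text{ has residuals at most }1-\alpha\text{ on }I\text{ and }x\le2\text{ off }I,\text{ then }x\le2.\tag{3}$$
Indeed, a largest entry $b>2$ would lie in $I$ and satisfy $b\le1+\alpha(b-1)+(1-\alpha)$, which forces $b\le2$.

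Put $\nu=\lceil\log_2(k+1)\rceil$, $\eta=\varepsilon'/(20\nu H^2)$ and $\xi_n=(8H+2n)\eta$. For $n\le\nu$ we have $\xi_n\le\varepsilon'/(2H)\le1-\alpha$. Given an interval $I$ of fewer than $2^n$ indices, we recursively compute a nonnegative vector supported on $I$ with residuals at most $\xi_n$ on $I$. For empty $I$, take zero.

Let $m$ be the middle index of $I$, and let $z$ be the sum of the vectors computed for the two halves of $I\setminus\{m\}$. The halves are not adjacent, so $z$ has residuals at most $\xi_{n-1}$ on $I\setminus\{m\}$. By (3), $z\le2$. The functions
$$G_j(e)=F_j(z+e)-F_j(z)$$
satisfy the hypotheses of Lemma 2.

For $t\in[0,2]$, let $e^t$ be the vector supported on $I$ with $e^t_m=t$ and $e^t_j=G_j(e^t)$ on $I\setminus\{m\}$. It exists by contraction and has entries in $[0,t]$. By Lemma 1 it is nondecreasing and 1-Lipschitz in $t$. Apply Lemma 2 to each half, reversing the order on the right half. This gives a vector $\hat e^t$ whose $G$-residuals on $I\setminus\{m\}$ are at most $2\eta$. By Lemma 1, $\|\hat e^t-e^t\|\le2H\eta$.

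The function $f(t)=t-F_m(z+e^t)$ is therefore 1-Lipschitz and can be evaluated within $3H\eta$. Clearly $f(0)\le0$. On $I\setminus\{m\}$, the vector $z+e^t$ has the same $F$-residuals as $z$. So it is at most $2$ by (3), and $f(2)\ge2-(1+\alpha)>0$. Bisection finds $t$ with $|f(t)|\le6H\eta$. The vector $z+\hat e^t$ has residual at most $8H\eta$ at $m$, and at most $\xi_{n-1}+2\eta$ elsewhere in $I$. This completes the recursion.

By Lemma 1, the vector computed for $\{1,\dots,k\}$ is within $H\xi_\nu\le\varepsilon'/2$ of the true values. One more solve per block, to accuracy $\varepsilon'/2$, gives the remaining states. Each index belongs to at most $\nu$ intervals, and each interval tries logarithmically many values of $t$. The count now follows from Lemma 2. ∎

An error of size $h$ in the rewards can move the solution by $Hh$. The next lemma shows that the interpolation error of folding moves it by only $h$. This is why $O(\log M)$ grid points suffice.

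**Lemma 4.** *Suppose $\Sigma_{d+1}$ is a system whose solution $V_{d+1}$ satisfies $V_{d+1}(i)\in J_i$ at every anchor $i$ of level $d$. Then $\Sigma_d$ is a system, and its solution $V_d$ is within $h$ of $V_{d+1}$ on all states of level at most $d$.*

*Proof.* Fix an anchor $i$ and an original action $a$. On $[0,1]$, the function $\psi_a$ is convex, nondecreasing and $\bar p_a$-Lipschitz, with values in $[0,\bar p_a]$. Let $\chi_k$ be the line that agrees with $\psi_a$ at $v_{k-1}$ and $v_k$. Its slope lies in $[0,\bar p_a]$. It lies above $\psi_a$ on $[v_{k-1},v_k]$ and below it elsewhere.

With $\eta=h^2/(34H)$, the slope $s_{a,k}$ is within $8\eta/h$ of the slope of $\chi_k$. Before the downward shift, the computed line is therefore within $17\eta/h=h/(2H)$ of $\chi_k$ on $[0,2]$. Hence
$$\chi_k-h/H\le\ell_{a,k}\le\chi_k\quad\text{on }[0,2].\tag{4}$$

The new rows are substochastic because $s_{a,k}\le\bar p_a$. The new rewards are at least $-2$ because $\chi_k(0)\ge-1$. Also $\ell_{a,k}(1)\le\psi_a(1)\le\bar p_a$. So the new reward plus $\alpha$ times the new row sum is
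$$r(i,a)+\alpha\ell_{a,k}(1)+\alpha(1-\bar p_a)\le1.$$
Thus $\Sigma_d$ is a system. Let $T_d$ be its operator, and let $Z$ be the restriction of $V_{d+1}$ to its states.

In the equation for $V_{d+1}(i)$, the states of $X_i$ contribute exactly $\alpha\psi_a(Z(i))$ to action $a$. Since $Z(i)\in J_i$, some $k$ has $\chi_k(Z(i))\ge\psi_a(Z(i))$. The equations at other states and the null actions are unchanged. By (4), $T_dZ\ge Z-h/H$, and Lemma 1 gives $Z\le V_d+h$.

For the other direction, we claim that for all $k$ and all $v\in[0,1]$,
$$\chi_k(v+h)\le\psi_a(v)+\bar p_ah.$$
If $v\notin(v_{k-1},v_k)$, this follows from $\chi_k(v)\le\psi_a(v)$ and the slope bound. Otherwise $v<v_k\le v+h$, and
$$\chi_k(v+h)\le\psi_a(v_k)+\bar p_a(v+h-v_k)\le\psi_a(v)+\bar p_ah.$$
The claim and (4) give $T_d(Z+h)\le Z+\alpha h\le Z+h$. Lemma 1 now gives $V_d\le Z+h$. ∎

We turn to reversible MDPs. The structure in the next lemma is due to Cogill and Peng [3] and Anantharam [4]. We include a proof that covers our definition.

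**Lemma 5.** *For a reversible MDP, one can compute in time $O(N)$ symmetric weights $c_{ij}$, positive exactly on the edges of the transition graph, with the following property. For every block $B$ there are numbers $\rho_B(i,a)\ge0$ such that*
$$p(j|i,a)=\rho_B(i,a)\,c_{ij}\quad\text{for all distinct }i,j\in B.$$

*Proof.* Fix $\pi_0\in\Pi$. Compute its reversing vector $\mu$ along a spanning tree, and set $c_{ij}=\mu_iP_{\pi_0}(i,j)$ for $i\ne j$, with $c_{ii}=0$. If $p(j|i,a)>0$, some $\pi\in\Pi$ that differs from $\pi_0$ only at $i$ has $P_\pi(i,j)>0$. Then $P_{\pi_0}(j,i)=P_\pi(j,i)>0$, so $c_{ij}>0$.

Now take any $\pi\in\Pi$ that differs from $\pi_0$ only at $i\in B$, with reversing vector $\mu'$. Detailed balance shows that $\mu'/\mu$ agrees at the two ends of every edge avoiding $i$. Since $B\setminus\{i\}$ is connected, $\mu'/\mu$ equals a constant $\theta$ there. Hence $P_\pi(i,j)=(\theta/\mu'_i)c_{ij}$ for $j\in B\setminus\{i\}$. Each row $p(\cdot|i,a)$ is such a row or a limit of such rows. ∎

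Within a block, then, an action affects movement only through one scalar. Relaxation removes that scalar, whatever self-loops folding has created. For weights $c$, let $L$ be the Laplacian, $(LV)(i)=\sum_jc_{ij}(V(i)-V(j))$.

**Lemma 6.** *Consider a system with $p(j|i,a)=\rho(i,a)c_{ij}$ for $j\ne i$, where $c$ is symmetric and nonnegative, $\rho\ge0$, and each state has an action with $\rho>0$. Its solution is the unique minimizer, subject to $V(i)\ge b_i$ for all $i$, of*
$$E(V)=\tfrac12V^\top LV+\sum_i\Big(\tfrac12\sigma_iV(i)^2+g_iV(i)+\tfrac12\sum_k\beta_{ik}\big(b_{ik}-V(i)\big)_+^2\Big).$$
*Here $b_i,b_{ik}\in[0,1]$, $\beta_{ik}>0$, and there is at most one index $k$ per action. Both $\sigma_i$ and $\sigma_i+\sum_k\beta_{ik}$ are among the numbers $\lambda/(\alpha\rho)$ at $i$, and $g_i$ is among the numbers $-r/(\alpha\rho)$. The coefficients can be computed in nearly linear time.*

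*Proof.* The form of the rows gives
$$Q_V(i,a)-V(i)=r(i,a)-\lambda(i,a)V(i)-\alpha\rho(i,a)(LV)(i).$$
In (1), choose $w=1/(\alpha\rho)$ when $\rho>0$ and $w=1/\lambda$ when $\rho=0$. Then
$$(T_wV)(i)-V(i)=\max\big\{-(LV)(i)-\phi_i(V(i)),\ b_i-V(i)\big\},\tag{5}$$
where
$$\phi_i(v)=\min_{a:\rho>0}\frac{\lambda(i,a)v-r(i,a)}{\alpha\rho(i,a)},\qquad b_i=\max_{a:\rho=0}\frac{r(i,a)}{\lambda(i,a)}\in[0,1].$$
The function $\phi_i$ is increasing, concave and piecewise linear. Sorting its lines gives the representation
$$\phi_i(v)=\sigma_iv+g_i-\sum_k\beta_{ik}(b_{ik}-v)_+\qquad(0\le v\le1),$$
with coefficients as stated. Thus $\partial_iE(V)=(LV)(i)+\phi_i(V(i))$ on the unit cube.

At the solution, (5) vanishes. This says that $V(i)\ge b_i$ and $\partial_iE(V)\ge0$, with equality in at least one of the two. These are the optimality conditions for the strongly convex function $E$. ∎

To minimize $E$ we apply the following result.

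**Theorem 1** (Chen, Peng and Wang [13, Theorem 1.1]). *Let $L$ be the Laplacian of a weighted graph with $n$ vertices and $m$ edges, let $\sum_ig_i\ge0$, and let $\tau>0$. With high probability, in time $O(m\log^8n\log(1/\tau))$, one can compute $x\ge0$ whose objective value is within a factor $1+\tau$ of $\min_{x\ge0}\frac12x^\top Lx+g^\top x$.*

To stay within the numerical conventions of [13], we use this theorem only when the data and $1/\tau$ are polynomially bounded in the size of the graph. The next lemma handles larger ranges, by the standard device of contracting heavy edges.

**Lemma 7.** *Consider a connected graph with at most $m$ edges, a distinguished vertex $o$, and weights in $[1/W,W]$, where $W\ge m\ge2$. Let $|g_i|,|b_i|\le W$. One can minimize $f(z)=\frac12z^\top Lz+g^\top z$, subject to $z_o=0$ and $z_i\ge b_i$ for $i\ne o$, to additive error $1/W$. The method takes time $m\log^{O(1)}(W/\delta)$ and succeeds with probability $1-\delta$.*

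*Proof.* **Step 1: weights in $[1,2m^2]$.** In this case we show, for arbitrary $g$ and $b$, how to halve a known bound on the distance from a point to the minimizer $z^*$. After translating and scaling, we may assume that the point is $0$ and $\|z^*\|\le1$. Then $\|Lz^*\|\le C:=4m^3$.

For $i\ne o$, optimality gives $g_i+(Lz^*)_i\ge0$, with equality unless $z_i^*=b_i$. Thus $g_i\ge-C$. Replacing $g_i$ by $\min(g_i,C)$ and $b_i$ by $\max(b_i,-1)$ leaves $z^*$ optimal. Replace the constraint $z_o=0$ by $z_o\ge b_o:=0$, and set $g_o=(m+1)C$. Now $\sum_ig_i\ge0$, the point $z^*$ is still optimal, and every feasible $z$ satisfies
$$f(z)-f(z^*)\ge\tfrac12(z-z^*)^\top L(z-z^*)+z_o.$$
If the left side is at most $1/(32m)$, Cauchy–Schwarz along a path to $o$ gives $\|z-z^*\|\le1/2$. We then reset $z_o=0$.

The substitution $x=z-b$ gives the problem of Theorem 1, with data, minimizer and optimal value bounded by $m^{O(1)}$. Round the data up to multiples of a sufficiently small inverse power of $m$. This can only increase the objective on $x\ge0$, and it increases it by at most $1/(64m)$ at the minimizer. If necessary, pad the graph to $m$ vertices with leaves that have zero linear term. Theorem 1 with $\tau=m^{-O(1)}$ now gives the required point. Repeating the call and keeping the best value makes its failure probability exponentially small.

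**Step 2: general weights.** Let $z$ be feasible, with $f(z)-\min f=\Gamma$. Put
$$\Psi(y)=f(z+y)-f(z)=\nabla f(z)^\top y+\tfrac12y^\top Ly,$$
on the set of $y$ for which $z+y$ is feasible. For an integer $k$, define $\Psi_k$ by contracting all edges of weight at least $2^{k+1}$ and raising all weights below $2^k/m^2$ to that value. The linear term and the constraints are inherited from $\Psi$. So $\Psi_k\ge\Psi$ on vectors that are constant on the contracted sets, and a multiple of $\Psi_k$ is covered by Step 1.

We claim that $\min\Psi_k\le-\Gamma/(2J)$ for one of $J=O(\log W)$ values of $k$. Let $y$ minimize $\Psi$. Almost every $t$ between its smallest and largest entries lies strictly between the values at the ends of some edge. Define $k(t)$ so that the heaviest such edge has weight in $[2^{k(t)},2^{k(t)+1})$, and put
$$y^k_i=\int_0^{y_i}\mathbf 1\{k(t)=k\}\,dt.$$
Each $y_i^k$ lies between $0$ and $y_i$, so $y^k$ is feasible. These vectors sum to $y$, and their differences across any edge have the same sign. Therefore $\sum_k\Psi(y^k)\le\Psi(y)=-\Gamma$.

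The vector $y^k$ is constant on the contracted sets. Its range is at most the sum of its absolute differences across edges of weight in $[2^k,2^{k+1})$. By Cauchy–Schwarz, raising the light weights at most doubles its quadratic term. Hence $\Psi_k(y^k/2)\le\frac12\Psi(y^k)$, which proves the claim.

Start from $z=b$, with $z_o=0$. Since $z^\top Lz\ge\|z\|^2/(mW)$, all points with no larger objective, and their gradients, have norm $W^{O(1)}$. So $O(\log W)$ applications of Step 1, followed by projection onto the lower bounds, minimize each $\Psi_k$ within $1/(4JW)$. Take the best of these updates, or no update if none decreases $f$. While $\Gamma>1/W$, this multiplies $\Gamma$ by at most $1-1/(4J)$. Thus $O(\log^2W)$ updates suffice. ∎

The weights of Lemma 5 may vary exponentially within a block, so Lemma 7 is not yet enough. We remove this dependence by solving the states in decreasing order of weight.

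**Lemma 8.** *A block system of size $m$ for a reversible MDP can be solved to accuracy $\varepsilon'\in(0,1)$, with probability $1-\delta$, in time $m\log^{O(1)}\big(2mH/(\varepsilon'\delta p_{\min})\big)$.*

*Proof.* Treat each connected component $U$ separately. A single state has the value $\max_ar(i,a)/\lambda(i,a)$. Otherwise put $n=|U|$, $c_i=\sum_{j\in U}c_{ij}$ and $P(i,j)=c_{ij}/c_i$. By Lemma 5, $p(j|i,a)=\rho(i,a)c_iP(i,j)$ for $j\ne i$, and $p(i|i,a)+\rho(i,a)c_i\le1$. Every edge is used in each direction by some action, so $P(i,j)\ge p_{\min}$ on edges.

Let $R=2n^2H/(\varepsilon'p_{\min})$, and define the layers
$$U_k=\{i:\ R^{-k-1}<c_i/\textstyle\max_jc_j\le R^{-k}\}.$$
Neighbors satisfy $c_j\ge p_{\min}c_i$, so only $k<n$ occurs. For $k=0,1,\dots$, solve the system on the window $U_k\cup U_{k+1}$ to accuracy $\eta=\varepsilon'/(2n)$. In this solve, fix earlier layers at their computed values, and fix the set $Z$ of all later states at $0$. Keep the result on $U_k$.

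To bound the effect of $Z$, let $u=\sum_{t\ge0}\alpha^tP^t\mathbf 1_Z$. Then $u\ge1$ on $Z$ and $\alpha Pu\le u$. For every action,
$$\alpha\sum_jp(j|i,a)u(j)\le\big(p(i|i,a)+\rho(i,a)c_i\big)u(i)\le u(i).$$
So $T(V+u)\le TV+u$ for all $V$. Let $Y$ be the true solution on $U$. Let $Y'$ equal $Y$ on earlier layers, vanish on $Z$, and solve the equations on the window. Lemma 1 gives $Y'\le Y\le Y'+u$.

For $i\in U_k$ and $j\in Z$, reversibility of $P$ gives $P^t(i,j)\le c_j/c_i\le1/R$. Hence $u\le nH/R\le\eta$ on $U_k$. Errors in earlier layers pass to the window with factor at most one. Each layer thus adds at most $2\eta$, and the total error is at most $\varepsilon'$.

It remains to solve a window. Scale $c$ so that $c_i\in[R^{-2},1]$ there. Its edge weights then lie in $[p_{\min}R^{-2},1]$, and its nonzero factors $\rho$ lie in $[p_{\min},R^2]$. Apply Lemma 6. We obtain $\sigma_i\ge\sigma:=1/(HR^2)$, and $\sigma_i,\beta_{ik},|g_i|\le4/p_{\min}$.

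Represent $\frac12\sigma_iV(i)^2$ by an edge from $i$ to a new vertex $o$ held at zero. Represent each term indexed by $k$ by a new leaf attached to $i$, using
$$\tfrac12\beta(b-v)_+^2=\min_{y\ge b}\tfrac12\beta(y-v)^2.$$
This is a problem of the form in Lemma 7 with $m'=O(m)$ edges, and its minimizer lies in the unit cube. Put $\tau=\sigma\eta^2/(2m'+2)$ and raise every $\beta_{ik}<\tau$ to $\tau$. This can only increase the objective, and it increases it by at most $m'\tau$ at the minimizer. Solving the modified problem within $\tau$ therefore gives $E(V)-\min E\le\sigma\eta^2/2$. By strong convexity, $V$ has accuracy $\eta$.

Lemma 7 applies with $W$ polynomial in $mH/(\varepsilon'p_{\min})$. Each state lies in at most two windows, so the window problems have total size $O(m)$. Giving each failure probability $\delta/n$ completes the proof. ∎

We can now prove the main results.

**Theorem 2.** *For every MDP, Algorithm 1 returns $V$ with $\|V-V^*\|\le\varepsilon$. For each block $B$, it solves $O(\Lambda^6)$ block systems of size $O(N_B\Lambda)$ to accuracy $(\varepsilon/(2MH))^{O(1)}$. Apart from these solves, it is deterministic and takes time $O(N\Lambda^7)$. In this statement, $\delta$ and $p_{\min}$ may be omitted from $\Lambda$.*

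*Proof.* Suppose a round starts with $\|V-V^*\|\le\Delta$, as the first one does. We show by downward induction that $\Sigma_d$ is a system whose solution $V_d$ is within $(D-d)h$ of $V^*$ on its states. This is clear for $d=D$. If it holds for $d+1$, then $Dh\le\Delta$ gives $V_{d+1}(i)\in J_i$, and Lemma 4 proves it for $d$.

Let $\epsilon_d$ be the largest value of $|V'-V_d|$ on states of level at most $d$. Then $\epsilon_0\le h$. On those states, $V'$ is within $\epsilon_d+h$ of $V_{d+1}$. The solution on a path of level $d+1$ is 1-Lipschitz in its anchor value and is computed within $h$. So $\epsilon_{d+1}\le\epsilon_d+2h$, and
$$\|V'-V^*\|=\epsilon_D\le(2D+1)h=\Delta/2.$$

There are $O(\Lambda)$ rounds. In each, a path is solved at most $K+2=O(\Lambda)$ times, to accuracy no finer than $h^2/(34H)$. Lemma 3 and $\sum_BN_B=N$ give the stated counts. ∎

**Theorem 3.** *For every reversible MDP, a vector within $\varepsilon$ of $V^*$ and an $\varepsilon$-optimal deterministic policy can be computed, with probability at least $1-\delta$, in time*
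$$N\cdot\log^{O(1)}\frac{2N}{(1-\alpha)\,\varepsilon\,\delta\,p_{\min}}.$$

*Proof.* Compute the weights of Lemma 5. Run Algorithm 1 with accuracy $\varepsilon/(2H)$, solving the block systems by Lemma 8. There are $O(M\Lambda^6)$ such solves, and we divide the failure probability equally among them. A solve for block $B$ then takes time $N_B\Lambda^{O(1)}$. By Theorem 2, the total time is $N\Lambda^{O(1)}$, and the output has the required accuracy whenever all solves succeed. A greedy policy for it is $\varepsilon$-optimal and takes time $O(N)$ to compute. ∎

## V. Examples and Discussion

**Queues and trees.** If the transition graph is a tree, each block has one own state. Its value $\max_ar(i,a)/(1-\alpha p(i|i,a))$ is given by a single SOR step with $w(i,a)=1/(1-\alpha p(i|i,a))$. Theorem 2 then gives a deterministic $O(N\Lambda^7)$ algorithm that does not use Theorem 1, for any degrees and any number of actions.

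**Networks.** Take arbitrary weighted graphs, such as grids or expanders, and glue them along cut vertices into a tree. At each state, let an action choose a reward and a rate of entering each adjacent graph. The next state within that graph is drawn in proportion to the edge weights. Zero rates are allowed, provided each rate is positive under some action, so optimal stopping is included. These MDPs are reversible and can have treewidth of order $M$. For sparse instances with boundedly many actions and $H=M$, the general bounds quoted in Section I are at least quadratic in $M$, while Theorem 3 gives $\tilde O(M)$.

**Comparison with synchronous sweeps.** Suppose a method's estimate at a state after $t$ sweeps depends only on the rewards within distance $t$. This holds for value iteration with fixed relaxation or momentum parameters. Such a method cannot match Theorem 3.

To see this, take the walk on $\{0,\dots,n\}$, with $n=\lceil H\rceil$, that moves right with probability $2/3$ and left with probability $1/3$, staying put when blocked. Compare zero rewards with reward $1-\alpha$ at state $n$ only. The expected time to reach $n$ from $0$ is at most $3n$. By Jensen's inequality, the two values at $0$ differ by at least $(1-\alpha)\alpha^{3n}=\Omega(1/H)$. So $\Omega(H)$ sweeps are needed when $\varepsilon$ is a small multiple of $1/H$. This does not conflict with [5], whose rate is asymptotic.

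## VI. Conclusions and Future Work

We showed that a reversible MDP can be solved at the cost of polylogarithmically many value iteration sweeps. Relaxation makes each block a convex Laplacian problem, and folding and shooting combine the blocks in nearly linear time. The second step applies to every MDP.

The results are theoretical. The power of the logarithm is large, we count arithmetic operations and not bit operations, and we have run no experiments. A simpler algorithm with the same guarantee would be useful. Two further questions are whether Theorem 2 extends to separators with more than one state, and whether it holds for stochastic games, where the convexity used in Lemmas 2 and 4 fails.
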